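# A Short Proof of the Privacy-Accuracy Tradeoff in Real-Time Release of Sequential Data

Claude

*Autonomous unpublished manuscript*

Zhang, Khalili and Liu release a time series privately by mixing each new value with a prediction made from earlier releases and then adding Gaussian noise. Their main theorem says that on Gaussian AR(1) data this is strictly more accurate than independent perturbation at the same privacy level, once the mixing weight exceeds an explicit threshold. We give a short proof from first principles. One use of convexity and one induction replace the closed-form error calculation and the calculus built on it. The threshold is unchanged, and the improvement is shown at every time step. The accompanying privacy theorem is proved with the same constants and without composition. The argument also closes a gap: the error formula used in the original proof is false in general.

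CCS Concepts: • **Security and privacy → Privacy protections**.

Additional Key Words and Phrases: differential privacy, autoregressive process, convexity

## 1 INTRODUCTION

A statistic that is published repeatedly reveals more about its contributors with each release. Adding independent noise to every value provides differential privacy [Dwork et al. 2006], but the noise must grow with the length of the sequence. Since past releases carry information about the next value, one may hope to use them to reduce the error.

[Zhang et al. 2021], abbreviated ZKL below, does so by publishing a noisy convex combination of the true value and a prediction. It bounds the privacy loss (ZKL Theorem 5.1 and Corollary 5.2) and concludes that the method beats independent noise at equal privacy (ZKL Theorem 6.2). We call this conclusion the main theorem. Its original proof, the only one we know of, has four stages:

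1. The moments accountant of [Abadi et al. 2016] composes the privacy losses of the individual steps.
2. Gaussian conditioning gives the error of an optimal predictor.
3. A backward expansion of conditional expectations gives a formula for the total error.
4. Three auxiliary functions are introduced, and two are differentiated, to compare this formula with the baseline.

In this paper we prove both the privacy theorem and the main theorem without these stages. For privacy, the entire release is a fixed function of one Gaussian vector, so there is nothing to compose. For accuracy, the error never has to be computed. By convexity, the next prediction error is at most the larger of the current release error and the variance of the data, and this is enough for an induction. No result of ZKL is used. In particular we avoid the formula of stage 3, to which we give a counterexample.

**Other related works:** The privacy bound also follows from general accounting tools. [Bun and Steinke 2016] yields it from three facts: the Rényi divergence between Gaussians, adaptive composition, and conversion to $(\epsilon,\delta)$-privacy. [Dong et al. 2019; Koskela and Honkela 2021; Smith and Thakurta 2022] reduce much more general adaptive Gaussian mechanisms to a single one. For the present algorithm that reduction is just a subtraction. The remaining calculation for one Gaussian vector is standard, and we follow [Le Ny and Pappas 2012, Theorem 3].

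Improving a private release by post-processing is also well established. [Le Ny and Pappas 2012; Fan and Xiong 2014] use filters, and [Balle and Wang 2018] uses shrinkage. Tracking prediction and update errors in alternation goes back to [Kalman 1960], and [Donker van Heel et al. 2025] gives error bounds for misspecified filters. Our contribution is the observation that a crude convexity bound on these two errors already gives the exact threshold of ZKL.

Sections 2 and 3 describe the model and the two methods. Sections 4 and 5 state the privacy and accuracy results, Section 6 discusses their scope, and Section 7 concludes. Appendix A contains the proofs. Appendix B contains two counterexamples, on which no proof depends.

## 2 PRELIMINARIES

At each time $t=1,\dots,T$, a query on a private dataset has a real value $z_t$, and a value $X_t$ is published. We write $X_{1:t}=(X_1,\dots,X_t)$, and use $Z_t$ when the data are modeled as random.

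### 2.1 First-order autoregressive process

**Definition 2.1 (Stationary Gaussian AR(1) process).** Let $\mu\in\mathbb R$, $\sigma_z^2>0$ and $|\rho|<1$. The process is given by
$$Z_t-\mu=\rho(Z_{t-1}-\mu)+U_t,\qquad t\ge1,$$
where $Z_0\sim\mathcal N(\mu,\sigma_z^2)$ and the $U_t\sim\mathcal N(0,(1-\rho^2)\sigma_z^2)$ are mutually independent. Each $Z_t$ has mean $\mu$ and variance $\sigma_z^2$.

### 2.2 Differential privacy

Sequences $z_{1:T}$ and $z'_{1:T}$ are *neighbors* if they come from datasets that differ only in the history of one individual. The query has sensitivity $\Delta>0$, so neighbors satisfy $|z_t-z'_t|\le\Delta$ for every $t$.

**Definition 2.2 (Differential privacy [Dwork et al. 2006]).** A release is $(\epsilon,\delta)$-differentially private if, for all neighbors $z,z'$ and all measurable sets $S$,
$$\Pr\nolimits_z(X_{1:T}\in S)\le e^{\epsilon}\Pr\nolimits_{z'}(X_{1:T}\in S)+\delta .$$

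## 3 THE TWO APPROACHES

Fix weights $w_t\in[0,1]$, not all zero. The *predictive method* of ZKL releases
$$X_t=(1-w_t)\hat Z_t+w_tz_t+N_t. \tag{1}$$
The $N_t\sim\mathcal N(0,\sigma_n^2)$ are independent of each other and of the data. The prediction $\hat Z_t=f_t(X_{1:t-1})$ is a measurable function of the earlier releases. The *baseline* is the case $w_t\equiv1$, which releases $z_t+N_t$.

The privacy analysis allows arbitrary $f_t$. It therefore covers ZKL Algorithm 2, which learns the parameters of the process from $X_{1:t-1}$.

In the accuracy analysis the parameters are known, as in ZKL Section 6, and the prediction is
$$\hat Z_1=\mu,\qquad \hat Z_{t+1}=\mu+\rho k(X_t-\mu),\qquad k=\frac{\sigma_z^2}{\sigma_z^2+\sigma_n^2}. \tag{2}$$
The main theorem uses the same weight at every step, whereas the pseudocode of Algorithm 2 resets $w_1=w_2=1$. Section 6 treats that variant too.

## 4 PRIVACY ANALYSIS

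The first two statements are ZKL Theorem 5.1 and Corollary 5.2.[^1]

**Theorem 4.1.** *Let $\phi=\Delta^2\sum_{t=1}^Tw_t^2/\sigma_n^2$. The release (1) is $(\epsilon_T,\delta_T)$-differentially private in each of the following cases.*

*(i) $\epsilon_T\ge\phi/2$ and $\delta_T=\exp\big(-(\epsilon_T-\phi/2)^2/(2\phi)\big)$.*

*(ii) $\delta_T\in(0,1)$ and $\epsilon_T=\phi/2+\sqrt{2\phi\ln(1/\delta_T)}$.*

The predictor plays no role in this bound. Solving (ii) for $\phi$ gives the noise level.

**Corollary 4.2.** *Let $\epsilon_T>0$, $\delta_T\in(0,1)$, $L=\ln(1/\delta_T)$ and $c=2\epsilon_T+4L-4\sqrt{L^2+\epsilon_TL}$. The release (1) is $(\epsilon_T,\delta_T)$-differentially private whenever*
$$\sigma_n^2\ge\frac{\Delta^2}{c}\sum_{t=1}^Tw_t^2 .$$

We call a method *calibrated* to $(\epsilon_T,\delta_T)$ if its variance equals this bound. This is the sense in which ZKL gives the two methods equal privacy.

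## 5 ACCURACY ANALYSIS

Let the data follow Definition 2.1 and the prediction follow (2). Define the release error and the prediction error by
$$E_t=\mathbb E(X_t-Z_t)^2,\qquad P_t=\mathbb E(\hat Z_t-Z_t)^2,$$
with expectations over both data and noise. The next lemma is all we need to know about them.

**Lemma 5.1.** *We have $P_1=\sigma_z^2$, and*
$$E_t=(1-w_t)^2P_t+\sigma_n^2,\qquad P_{t+1}\le\max\{E_t,\sigma_z^2\}.$$

The inequality holds because the predictor first averages two guesses at $Z_t$: the release $X_t$, whose error is $E_t$, and the mean $\mu$, whose error is $\sigma_z^2$.

**Theorem 5.2 (Main theorem).** *Calibrate the predictive method (A) and the baseline (B) to $(\epsilon_T,\delta_T)$, with noise variances $\sigma_A^2$ and $\sigma_B^2$. Then both are $(\epsilon_T,\delta_T)$-differentially private, and*
$$\frac{T}{\sigma_B^2}=\frac{\sum_{t=1}^Tw_t^2}{\sigma_A^2}=\frac{c}{\Delta^2}. \tag{3}$$
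*If $w_t=w\in(0,1)$ for all $t$ and*
$$w>\frac{1-\sigma_B^2/\sigma_z^2}{1+\sigma_B^2/\sigma_z^2}, \tag{4}$$
*then method A has $E_t<\sigma_B^2$ for every $t$. In particular,*
$$\mathbb E\|X^A_{1:T}-Z_{1:T}\|^2<T\sigma_B^2=\mathbb E\|X^B_{1:T}-Z_{1:T}\|^2. \tag{5}$$
*Weights in $(0,1)$ for which (3) and (5) hold always exist.*

ZKL Theorem 6.2 consists of (3), the existence claim, and the implication from (4) to (5). Theorem 5.2 adds that the gain occurs at each step separately.

## 6 DISCUSSION

**Sharpness:** If $\rho=0$, then $P_t=\sigma_z^2$ and $E_t=(1-w)^2\sigma_z^2+w^2\sigma_B^2$. This is below $\sigma_B^2$ exactly when (4) holds. No condition that is independent of $\rho$ can therefore admit more weights.

**Generalization:** The accuracy proof uses only independence, second moments and $0\le k\le1$. It applies unchanged to non-Gaussian innovations and noise with the same means and variances, and to any fixed $k\in[0,1]$. Like the original theorem, it makes no claim about learned parameters.

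**The original error formula:** ZKL Theorem 6.1 asserts that
$$\sum_{t=1}^TE_t=\sigma_z^2(1-\rho^2k)\sum_{t=1}^T(1-w_t)^2+T\sigma_n^2. \tag{6}$$
Its derivation evaluates $P_{t+1}$ as if $X_t=Z_t+N_t$, which is not the case when $w_t<1$. Appendix B.1 shows that (6) is not even an upper bound. Theorem 5.2 shows that the conclusion drawn from it is nevertheless correct.

**The first two steps:** If $w_1$ and $w_2$ are reset to $1$, one can either keep the noise level of the constant-weight theorem or recalibrate it. Only recalibration preserves the privacy guarantee. The same induction handles both choices.

**Proposition 6.1.** *Let $w\in(0,1)$ satisfy (4), and use weights $(1,1,w,\dots,w)$ with $T\ge3$.*

*(i) If $\sigma_A^2=w^2\sigma_B^2$, then $E_t<\sigma_B^2$ for every $t$.*

*(ii) If $\sigma_A^2$ satisfies (3) for these weights and $w\ge1/T$, then (5) holds.*

Thus a strict improvement at equal privacy always exists for this variant as well. The extra condition $w\ge1/T$ in (ii) cannot simply be deleted, as Appendix B.2 shows.

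## 7 CONCLUSION

The advantage of the predictive method rests on two elementary facts. Its output is a function of one Gaussian vector, and its prediction error is bounded by an average of the previous release error and the data variance. Together they give the privacy constants and the accuracy threshold of ZKL.

## APPENDIX

## A PROOFS

### A.1 Proof of Theorem 4.1

Put $Y_t=w_tz_t+N_t$. By (1),
$$X_t=(1-w_t)f_t(X_{1:t-1})+Y_t,$$
so $X_{1:T}$ is a function of $Y=Y_{1:T}$, and this function does not depend on the data. It suffices to check Definition 2.2 for $Y$.

Let $p$ and $q$ be the densities of $Y$ under neighbors $z$ and $z'$. Put $v_t=w_t(z_t-z'_t)/\sigma_n$, so that $\|v\|^2\le\phi$. Under $z$,
$$\ln\frac{p(Y)}{q(Y)}=\frac{\|N_{1:T}+\sigma_nv\|^2-\|N_{1:T}\|^2}{2\sigma_n^2}=\frac{\|v\|^2}{2}+\|v\|\,G$$
for a standard normal variable $G$. Fix $u\ge0$ and let $\epsilon_T=\phi/2+u\sqrt\phi$. The displayed quantity can exceed $\epsilon_T$ only if $G>u$, and
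$$\Pr(G>u)\le e^{-u^2}\,\mathbb Ee^{uG}=e^{-u^2/2}.$$
Splitting any measurable set $S$ according to whether $p\le e^{\epsilon_T}q$ gives
$$\Pr\nolimits_z(Y\in S)\le e^{\epsilon_T}\Pr\nolimits_{z'}(Y\in S)+e^{-u^2/2}.$$
Take $u=(\epsilon_T-\phi/2)/\sqrt\phi$ for (i), and $u=\sqrt{2\ln(1/\delta_T)}$ for (ii). ∎

### A.2 Proof of Corollary 4.2

The hypothesis says that $\phi\le c=2(\sqrt{L+\epsilon_T}-\sqrt L)^2$. Hence
$$\phi/2+\sqrt{2\phi L}=\big(\sqrt{\phi/2}+\sqrt L\big)^2-L\le\epsilon_T,$$
and Theorem 4.1(ii) applies. ∎

### A.3 Proof of Lemma 5.1

Since $\hat Z_1=\mu$, we have $P_1=\sigma_z^2$. By (1), (2) and Definition 2.1,
$$X_t-Z_t=(1-w_t)(\hat Z_t-Z_t)+N_t,$$
$$\hat Z_{t+1}-Z_{t+1}=\rho\big[k(X_t-Z_t)+(1-k)(\mu-Z_t)\big]-U_{t+1}.$$
In each line the last term has mean zero and is independent of the other terms on the right. The first line gives the formula for $E_t$. The second, by convexity of the square, gives
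$$P_{t+1}\le\rho^2\big[kE_t+(1-k)\sigma_z^2\big]+(1-\rho^2)\sigma_z^2,$$
which is a convex combination of $E_t$ and $\sigma_z^2$. ∎

### A.4 Proof of Theorem 5.2

Privacy and (3) follow from Corollary 4.2 and the definition of calibration. For a constant weight, (3) gives $\sigma_A^2=w^2\sigma_B^2$. Put
$$M=\frac{1+w}{1-w}\,\sigma_B^2 .$$
Condition (4) says exactly that $\sigma_z^2<M$, so $P_1<M$. If $P_t<M$, then Lemma 5.1 gives
$$E_t<(1-w)^2M+w^2\sigma_B^2=\sigma_B^2<M, \tag{7}$$
and therefore $P_{t+1}\le\max\{E_t,\sigma_z^2\}<M$. By induction, (7) holds for every $t$. The baseline has error $\sigma_B^2$ at each step, so summing proves (5). Finally, the right side of (4) is less than $1$, so a suitable $w\in(0,1)$ exists. ∎

### A.5 Proof of Proposition 6.1

Keep $M$ as above, and note that $(1-w_t)^2\le(1-w)^2$ for all $t$. In case (i), the induction of A.4 applies unchanged.

In case (ii), $T\sigma_A^2=(2+(T-2)w^2)\sigma_B^2$, so $w\ge1/T$ implies $\sigma_A^2\le(2w+w^2)\sigma_B^2$. If $P_t<M$, then
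$$E_t<(1-w^2)\sigma_B^2+\sigma_A^2\le(1+2w)\sigma_B^2<M.$$
As before, induction gives $P_t<M$ for all $t$. Consequently,
$$\sum_{t=1}^TE_t=(1-w)^2\sum_{t=3}^TP_t+T\sigma_A^2<(T-2)(1-w^2)\sigma_B^2+T\sigma_A^2=T\sigma_B^2.\qquad∎$$

## B COUNTEREXAMPLES

Both examples have $\mu=0$, $\sigma_z^2=1$ and $0<\rho<1$.

### B.1 Formula (6) can underestimate the error

Take $T=4$, $\sigma_n^2=1$ and weights $(1,1,\tfrac12,\tfrac12)$, so $k=\tfrac12$. The total error is $4+(P_3+P_4)/4$. Formula (6) replaces each of $P_3$ and $P_4$ by $1-\rho^2/2$.

Since $X_2=Z_2+N_2$, we have $\mathbb EX_2^2=2$ and $\mathbb EX_2Z_3=\rho$, so $P_3$ does have that value. However, $X_3=\rho X_2/4+Z_3/2+N_3$ gives
$$\mathbb EX_3^2=\frac54+\frac{3\rho^2}8,\qquad \mathbb EX_3Z_4=\rho\Big(\frac12+\frac{\rho^2}4\Big).$$
Therefore
$$P_4=\mathbb E\Big(\frac\rho2X_3-Z_4\Big)^2=1-\frac{\rho^2}2+\frac{5\rho^2(2-\rho^2)}{32}>1-\frac{\rho^2}{2}.$$

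### B.2 Proposition 6.1(ii) needs a lower bound on the weight

Take $\sigma_B^2=1$, so that every $w\in(0,1)$ satisfies (4). First set $w=0$. Then $\sigma_A^2=2/T$ and $E_1=2/T$. With $r=\rho/(1+2/T)$, for $0\le j\le T-2$ we have
$$X_{2+j}=r^jZ_2+\sum_{i=0}^jr^iN_{2+j-i},\qquad E_{2+j}-1=r^{2j}-2(r\rho)^j+\frac2T\sum_{i=0}^jr^{2i}.$$
Summing gives
$$\sum_{t=1}^TE_t-T=\frac2T-1+\sum_{j=0}^{T-2}\Big[r^{2j}-2(r\rho)^j+\frac{2(T-1-j)}{T}\,r^{2j}\Big].$$
As $T\to\infty$, the bracket tends to $\rho^{2j}$, and its absolute value is at most $5\rho^{2j}$. By dominated convergence, the right side tends to $\rho^2/(1-\rho^2)>0$.

Fix $T$ large enough that it is positive. The total error is continuous in $w$, so it still exceeds the baseline error $T$ for all sufficiently small $w>0$.

[^1]: Part (ii) is the formula derived in ZKL Eq. (10) and equivalent to their Corollary 5.2. In our copy, the statement of ZKL Theorem 5.1(ii) extends the radical over both summands, which must be a misprint. To see this, take $T=1$, $w_1=1$ and $z_1-z_1'=\Delta$. The event that $X_1$ is nearer to $z_1$ than to $z_1'$ has probability at least $1-e^{-\phi/8}$ under $z$ and at most $e^{-\phi/8}$ under $z'$. For fixed $\delta_T<1$, this rules out $\epsilon_T=O(\sqrt\phi)$ as $\phi\to\infty$.
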